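# A SHORT PROOF THAT BIN PACKING WITH $m$ COLORS AND COLOR CAPACITY $m-1$ IS THE HITTING SET PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider bin packing in which every item carries some of $m$ colors and a bin may hold at most $b$ distinct colors. Kochetov and Kondakov proved, by a pair of reductions, that the case $b=m-1$ is equivalent to the minimum hitting set problem. We prove their theorem in one step: after dominated columns are deleted, the packing model is the hitting set model. Their inapproximability bound then follows, assuming $P\ne NP$, from the known hardness of set cover. We also show that their greedy guarantee $H(b)$ fails for every $b\ge 6$, give a valid replacement, and observe that the gap between the optimum and the column generation bound is unbounded.

**Keywords:** Bin Packing, Color Constraint, Hitting Set, Dominated Column.

**MSC:** 90C27, 68Q17.

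## 1. INTRODUCTION

In ordinary bin packing, the load of a bin is the sum of the sizes of its items. In the bin packing problem with a color constraint (BPC), an item is a set of colors, and the load of a bin is the number of distinct colors in it. A color shared by several items is thus counted once. The task is to pack the items into as few bins of capacity $b$ as possible.

The problem has appeared in several settings. It is a special case of the co-printing problem [8]. In flexible manufacturing it is called job grouping, with tools in the role of colors [2, 9]. A weighted version is studied in [10] as set-union bin packing. Crama and van de Klundert [3] relate tool management problems to set covering and obtain negative results on their approximability.

The closest work is that of Kochetov and Kondakov [6]. Their Theorem 1 says that the BPC problem with $m$ colors and $b=m-1$ is equivalent to the Minimum Hitting Set problem (MHS). Their proof has two parts. The first builds a packing instance and turns a hitting set into bins. The second builds a hitting set instance and turns bins into a hitting set.

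In this note we replace both parts by a four-sentence argument which shows that the two problems have the same integer program. It uses no outside result, and it applies unchanged to the linear relaxations. The original proof is already elementary, so the saving is modest, and the ingredients are not new. Complementing the color sets is taken from [6]. Keeping only maximal bins is a standard device in job grouping [2, 9]. As we recall it, the link to set covering in [3] also uses capacity $m-1$. We have not compared our argument with the full text of [3], and we claim no priority for the idea.

Section 2 states the two models. Section 3 proves the theorem and revisits its two corollaries in [6], one of which needs a correction. Section 4 gives bad instances for the greedy algorithm and for the column generation bound. Section 5 concludes.

## 2. MATHEMATICAL MODEL

An instance of the BPC problem consists of:

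- a set of items $I=\{1,\dots,n\}$;
- a set of colors $J=\{1,\dots,m\}$, where $m\ge1$;
- a color set $K_i\subseteq J$ for every item $i$;
- a bin capacity $b$.

A *pattern* is a set $p\subseteq I$. It is *feasible* if $|\bigcup_{i\in p}K_i|\le b$. With $P$ denoting the family of feasible patterns, the model of [6] is

$$\min\Big\{\sum_{p\in P}y_p\ :\ \sum_{p\in P:\ i\in p}y_p\ge1,\ i\in I,\quad y_p\in\{0,1\}\Big\}.\tag{1}$$

A solution is written as the list of the patterns it uses. An item covered more than once can be removed from all of its bins but one.

An instance of the MHS problem consists of subsets $S_i$, $i\in I$, of a finite set $J$. It asks for a smallest subset of $J$ that meets every $S_i$:

$$\min\Big\{\sum_{j\in J}y_j\ :\ \sum_{j\in S_i}y_j\ge1,\ i\in I,\quad y_j\in\{0,1\}\Big\}.\tag{2}$$

The rule

$$S_i=J\setminus K_i,\qquad i\in I,\tag{3}$$

is a bijection between BPC instances with $b=m-1$ and MHS instances. It is computable in $O(nm)$ time in either direction.

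## 3. APPROXIMABILITY RESULTS

We state Theorem 1 of [6] with the meaning of equivalence spelled out.

**Theorem 1.** *For $b=m-1$, the BPC and MHS problems are equivalent under (3): any feasible solution of either instance yields, in polynomial time, a feasible solution of the other of no greater cost.*

*Proof.* Let $B_j$ be the set of all items without color $j$, so that $i\in B_j$ exactly when $j\in S_i$. Since $b=m-1$, a pattern is feasible exactly when it misses a color, that is, when it lies in some $B_j$. Enlarging each pattern of a solution to such a $B_j$ takes polynomial time, uncovers no item and adds no bin, so (1) needs only the columns $B_1,\dots,B_m$. With these columns, (1) is (2). $\square$

No special cases arise. If two of the $B_j$ coincide, a column is merely repeated. If some $K_i=J$, both programs are infeasible. From now on we consider feasible instances only.

By Theorem 1 the two optima are equal, and every approximation ratio is preserved. In particular, (3) gives L-reductions in both directions with both constants equal to 1. If we read "enlarging $p$ to $B_j$" as moving the weight $y_p$ to $B_j$, the same proof shows that the linear relaxations of (1) and (2), with $y\ge0$, have equal values.

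The *greedy algorithm* repeatedly opens a bin and fills it with a largest feasible set of unpacked items. Put $H(d)=1+\frac12+\dots+\frac1d$. Corollary 2 of [6] states the guarantee $H(b)$ for this algorithm. That statement is false, as Proposition 4 will show. The harmonic number must be taken at the number of items that a bin can hold, rather than the number of colors.

**Corollary 2.** *Let $b=m-1$ and $\Delta=\max_j|B_j|$. The greedy algorithm runs in polynomial time and has approximation ratio at most $H(\Delta)\le H(n)$.*

*Proof.* A largest feasible set of unpacked items is the unpacked part of some $B_j$. Hence the algorithm is the greedy set cover algorithm for $B_1,\dots,B_m$. By Chvátal's theorem [1], if all sets have at most $\Delta$ elements, the greedy cover is at most $H(\Delta)$ times as large as a minimum cover. By Theorem 1, the size of a minimum cover is the optimum of (1). $\square$

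The next statement is Corollary 3 of [6], and it rests on the same outside result as there. We include a threshold $b_0$ because $(1-\varepsilon)\ln b$ is below 1 for small $b$.

**Corollary 3.** *Fix $0<\varepsilon<1$ and $b_0\ge1$. Unless $P=NP$, no polynomial time algorithm achieves the ratio $(1-\varepsilon)\ln b$ on all BPC instances with $b=m-1\ge b_0$.*

*Proof.* Dinur and Steurer [4, Corollary 1.5] prove that it is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance. Covering $I$ by sets $A_1,\dots,A_m$ is program (2) with $S_i=\{j: i\in A_j\}$. If $m-1<b_0$, we solve it by enumeration. Otherwise we run the assumed algorithm on the instance given by (3). Since $b<m\le N$, Theorem 1 yields a cover within $(1-\varepsilon)\ln N$ of the optimum. $\square$

## 4. DIFFICULT INSTANCES

Because the two models coincide, familiar bad instances for covering are also bad instances for packing. The first family is a textbook variant of an example of Johnson [5].

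**Proposition 4.** *For every $b\ge3$ there is a BPC instance with $m=b+1$ colors and optimum 2 on which the greedy algorithm uses $b-1$ bins. The ratio $(b-1)/2$ exceeds $H(b)$ for all $b\ge6$.*

*Proof.* Arrange the items in two rows and $b-1$ blocks, where block $r$ has $2^{r-1}$ items in each row. Introduce one color for each row and one for each block, $b+1$ in all. Give an item every color except those of its own row and its own block. The sets $B_j$ are then the rows and the blocks. The two rows cover $I$ and no single $B_j$ does, so the optimum is 2.

Suppose that the unpacked items are those of blocks $1,\dots,r$. Block $r$ contains $2^r$ of them, each row contains $2^r-1$, and each other block contains at most $2^{r-1}$. The greedy algorithm must therefore take block $r$. Applying this for $r=b-1,\dots,1$ gives $b-1$ bins.

Finally, $5/2>49/20=H(6)$. When $b\ge6$ increases by one, the ratio grows by $1/2$, while $H(b)$ grows by only $1/(b+1)$. $\square$

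The column generation bound is the value of the linear relaxation of (1). Section 8 of [6] asks whether the optimum can exceed it by more than 1. A recent preprint [7] reports unbounded gaps even for classical bin packing, which corresponds to pairwise disjoint color sets. When colors may be shared, a standard gap example for hitting set is enough.

**Proposition 5.** *Let $t\ge1$, $m=2t$ and $b=2t-1$, and let the sets $K_i$ be all the $t$-element subsets of $J$. Then the optimum of (1) is $t+1$, and its linear relaxation has value 2.*

*Proof.* We compute both values in (2), where the $S_i$ are again all the $t$-element subsets of $J$. A set meets all of them exactly when its complement has fewer than $t$ elements. So the optimum is $t+1$. In the relaxation, $y_j=1/t$ is feasible and costs 2, and the constraints of two disjoint sets $S_i$ force a cost of at least 2. $\square$

For $t=3$ there are 20 items and 6 colors. Four bins are needed, while the bound is 2.

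## 5. CONCLUSIONS

For $b=m-1$, every feasible bin lies in one of $m$ explicit bins, one for each missing color, and these bins are the columns of a hitting set program. This observation proves the equivalence theorem of [6] in full and extends it to the linear relaxations. With standard covering examples, it also shows that the greedy ratio and the integrality gap can each grow linearly in $b$. The instances of Section 4 have exponentially many items in terms of $b$, but their small members may be useful tests for column generation heuristics.

## REFERENCES

[1] Chvátal, V., "A greedy heuristic for the set-covering problem", *Mathematics of Operations Research*, 4 (3) (1979) 233–235.

[2] Crama, Y., and Oerlemans, A.G., "A column generation approach to job grouping for flexible manufacturing systems", *European Journal of Operational Research*, 78 (1) (1994) 58–80.

[3] Crama, Y., and van de Klundert, J., "Worst-case performance of approximation algorithms for tool management problems", *Naval Research Logistics*, 46 (5) (1999) 445–462.

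[4] Dinur, I., and Steurer, D., "Analytical approach to parallel repetition", *Proceedings of the 46th ACM Symposium on Theory of Computing*, 2014, 624–633. Numbering as in arXiv:1305.1979.

[5] Johnson, D.S., "Approximation algorithms for combinatorial problems", *Journal of Computer and System Sciences*, 9 (3) (1974) 256–278.

[6] Kochetov, Yu., and Kondakov, A., "A hybrid VNS matheuristic for a bin packing problem with a color constraint", *Yugoslav Journal of Operations Research*, 31 (3) (2021) 285–298.

[7] OpenAI, "Additive hardness and unbounded configuration gaps in bin packing", preprint, September 2026, github.com/openai/math.

[8] Peeters, M., and Degraeve, Z., "The co-printing problem: A packing problem with a color constraint", *Operations Research*, 52 (4) (2004) 623–638.

[9] Tang, C.S., and Denardo, E.V., "Models arising from a flexible manufacturing machine, Part II: Minimization of the number of switching instants", *Operations Research*, 36 (5) (1988) 778–784.

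[10] Wahlen, J., and Gschwind, T., "Branch-and-price for the set-union bin packing problem", *INFORMS Journal on Computing*, doi:10.1287/ijoc.2024.0791.
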